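# Consistency Functions Are Universal Denoisers

Claude

*Autonomous unpublished manuscript*

## Abstract

A consistency model removes Gaussian noise in one evaluation, and its multistep sampler and zero-shot editing methods are built from this operation. The output has the right distribution by construction, but the construction does not say that it resembles the clean input. We prove that it does, in every metric at once. For every data distribution in every dimension, and every feature with values in a metric space, the exact consistency function at noise level $t$ has at most four times the error of the best estimator designed for that feature at noise level $7t/6$. No regularity is assumed. The constant four is optimal, and it stays optimal if $7/6$ is replaced by any larger number. In contrast, a sampler that injects noise at any positive rate achieves the constant two of posterior sampling, against a suitably higher noise level. The upper bounds come from one coupling, which joins a clean sample to its reconstruction through four exactly Gaussian steps.

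## 1 Introduction

Consistency models (Song et al., 2023) learn the map $f(\cdot,t)$ that sends a point on a probability flow (PF) trajectory to the data end of that trajectory. They were designed to generate in one step while keeping two abilities of diffusion models: refining a sample with more compute, and editing data without task-specific training. Both abilities use the same operation, which adds Gaussian noise to a sample $x$ and then applies $f$. The result $\hat x$ has the data distribution. So does an unrelated sample, however, and the operation is useful only if $\hat x$ retains what the noise has not destroyed. Li, Chen, Jin et al. (2024) point out that the derivation of the PF ODE gives no such guarantee, and they fine-tune their model to compensate.

Posterior sampling has a guarantee of this kind. A posterior sample and the true signal have the same joint law with the observation. By the triangle inequality, posterior sampling is therefore within a factor two of every estimator in every metric, an argument used for example by Jalal et al. (2021). The metric could be a perceptual distance, the edit distance between transcripts, or the Hausdorff distance between segmentations, and the sampler does not need to know which. The consistency function is deterministic, and this argument does not apply to it.

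We show that the consistency function has a guarantee of the same generality, and we find its exact constant. Let $D(t)$ be the error of $\hat x$ in a given metric, and let $R(u)$ be the smallest error of any estimator at noise level $u$. Then

$$D(t)\le 4\,R(7t/6).$$

The comparison estimator sees 1.34 dB more noise. Some such margin is necessary, since no finite multiple of $R(t)$ bounds $D(t)$ in general. No larger margin improves the constant four. Stochastic samplers do reach the constant two, so in this sense determinism costs exactly a factor of two.

Our main tool is the forward–backward martingale decomposition of Lyons and Zheng (1988), which Naor et al. (2006) used in metric geometry. It concerns reversible processes, and the PF ODE is not one. We obtain a reversible structure by viewing an auxiliary diffusion in the coordinates of the flow. We then use the standard device of completing a martingale with bounded volatility to a Gaussian vector. The search for boundedly many Gaussian steps is in the spirit of the convexity problem of Talagrand (1995), although we use no result about that problem.

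## 2 Diffusion Models and Consistency Functions

Let $p$ be any probability measure on $\mathbb R^d$, and let $p_t=p*\mathcal N(0,t^2I)$. In the parameterization of Karras et al. (2022), the PF ODE of Song et al. (2021) is

$$\frac{\mathrm dx_t}{\mathrm dt}=-t\,\nabla\log p_t(x_t).\tag{1}$$

Fix $0\le\epsilon<t$. The consistency function $f(\cdot,t)$ is the solution map of (1) from time $t$ to time $\epsilon$, understood as a limit if $\epsilon=0$. It exists for every $p$ and carries $p_t$ to $p_\epsilon$ (Lemma 2). As in the multistep sampler of Song et al. (2023), we regard $p_\epsilon$ as the clean distribution and set

$$x\sim p_\epsilon,\qquad x_t=x+\sqrt{t^2-\epsilon^2}\,z,\qquad \hat x=f(x_t,t),\tag{2}$$

where $z\sim\mathcal N(0,I)$ is independent of $x$.

The closest earlier results on (2) concern squared error. Theis et al. (2022) show that, for smooth densities and vanishing noise, the flow has half the error of posterior sampling. They also show that it is the best distribution-preserving denoiser for rotated product densities. For Gaussian data, Zilberstein et al. (2026) show that flow maps trace the optimal distortion–perception curve. Li and Chen (2024) study which features survive noising and denoising, for the reverse SDE and mixtures of strongly log-concave distributions. Analyses of consistency models such as Li, Huang and Wei (2024) bound the error in the law of the output under a Lipschitz assumption. Our question concerns the joint law of $x$ and $\hat x$, with no assumption on $p$ or on the metric.

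## 3 Chains of Observations

We first restate the question as a coupling problem in which no metric appears.

**Definition.** The basic step of the coupling is the addition of Gaussian noise.

**Definition 1.** Let $w\sim p_\tau$ and $u\ge\tau$. A random vector $y$ is a *$u$-observation* of $w$ if $y-w$ is independent of $w$ and has law $\mathcal N(0,(u^2-\tau^2)I)$. A *chain with $2m$ legs at level $u$* is a random sequence

$$w_0,\ y_1,\ w_1,\ \dots,\ y_m,\ w_m$$

in which every $w_i$ has law $p_\epsilon$ and every $y_i$ is a $u$-observation of both $w_{i-1}$ and $w_i$. Its *legs* are the pairs $(w_{i-1},y_i)$ and $(w_i,y_i)$. The chain *joins* $x$ and $\hat x$ if $(w_0,w_m)$ has the law of $(x,\hat x)$.

A chain need not be Markov. It can be lengthened by repeating its last two entries, and its level can be raised by adding independent noise to each $y_i$.

**Risk.** A *feature* is a Borel map $\psi:\mathbb R^d\to E$, where $E$ is a standard Borel space with a Borel metric $\rho$. We put

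$$D(t)=\mathbb E\,\rho\big(\psi(x),\psi(\hat x)\big),\qquad R(u)=\inf_h\ \mathbb E\,\rho\big(\psi(x),h(y)\big).$$

Here $y$ is a $u$-observation of $x$, and $h$ ranges over all Borel maps from $\mathbb R^d$ to $E$. The estimator $h$ may depend on $p$, $\psi$ and $\rho$. Its outputs need not be realistic, and its cost is unlimited.

**From chains to risk and back.** The number of legs in a chain is exactly what a bound for all metrics measures.

**Lemma 1.** *Let $\ell\ge2$ be even.*

*(a) Suppose a chain with $\ell$ legs at level $u$ joins $x$ and $\hat x$. For any feature and any estimator $h$, let $e=\rho(\psi(x),h(y))$. Then, for all $q\ge1$ and $\lambda\ge0$,*

$$\big\|\rho(\psi(x),\psi(\hat x))\big\|_{L^q}\le \ell\,\|e\|_{L^q},\qquad \mathbb P\big(\rho(\psi(x),\psi(\hat x))>\ell\lambda\big)\le \ell\,\mathbb P(e>\lambda).$$

*(b) Suppose no such chain exists. Then for every $\delta>0$ there are a product distribution $p^{\otimes n}$ and a feature for which $R(u)\le1+\delta$ and $D(t)\ge\ell+2-\delta$.*

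*Proof.* Part (a) is the triangle inequality. Part (b) uses the graph whose edges are jointly typical pairs. See Appendix A.2. ∎

## 4 Denoising with a Consistency Function

Our main result is that four legs always suffice.

**Theorem 1.** *For every $d$, every probability measure $p$ on $\mathbb R^d$, and all $0\le\epsilon<t$, a chain with four legs at level $7t/6$ joins $x$ and $\hat x$. At any level $u>t$, they are joined by a chain with at most*

$$4+2\log_3\frac{u^2}{u^2-t^2}$$

*legs.*

*Proof.* We start an auxiliary diffusion at $\hat x$ and run it up to noise level $t$. It has the same marginals as the PF ODE, and its own noise has strength $\sigma$. Comparing its forward and time-reversed equations gives an observation shared by its endpoint and $\hat x$. The same comparison in flow coordinates gives an observation shared by its endpoint and $x_t$. Appendices A.3 and A.4 contain the full argument. ∎

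The two comparisons make opposite demands on $\sigma$. The first costs variance of order $\sigma^{-2}$, so it fails for the ODE itself. The second costs variance of order $\sigma^2t^2/\tau^2$ at noise level $\tau$, so it fails for constant $\sigma$ as $\epsilon\to0$. Taking $\sigma^2$ proportional to $\tau/t$ makes both costs integrable. The only derivative we bound is that of the flow from data to noise, which is controlled for every $p$. We never need a bound on the derivative of $f$.

**Theorem 2.** *For every data distribution and every feature,*

$$D(t)\le4\,R(7t/6).$$

*The moment and tail bounds of Lemma 1(a) also hold, with $\ell=4$ and $u=7t/6$.*

*Proof.* Combine Theorem 1 with Lemma 1(a). ∎

The tail bound loses only a factor four in probability. An estimator with exponentially small failure probability therefore passes its exponent on to the consistency function.

## 5 The Cost of Determinism

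The PF ODE is one member of a standard family of samplers with the same marginals (Karras et al., 2022). For a constant $\sigma\ge0$, solve

$$\mathrm d\bar X_r=\tfrac12(1+\sigma^2)\,\nabla\log p_{\sqrt{t^2-r}}(\bar X_r)\,\mathrm dr+\sigma\,\mathrm d\bar B_r,\qquad \bar X_0=x_t,\tag{3}$$

up to $r=t^2-\epsilon^2$, where $\bar B$ is a Brownian motion independent of $(x,x_t)$. The choice $\sigma=1$ is posterior sampling, and $\sigma=0$ is the consistency function.

**Theorem 3.** *Let $p$ have bounded support, and let $\epsilon>0$ and $\sigma>0$. A chain with two legs at level $u=\frac12(\sigma+\sigma^{-1})\,t$ joins $x$ and the output of (3). Hence the error of this output is at most $2R(u)$ for every feature.*

*Proof.* Only the first comparison in the proof of Theorem 1 is needed. See Appendix A.4. ∎

One might expect the consistency function to approach the constant two as well, once the competitor's noise level is high enough. It does not. For $\kappa\ge1$, let $K(\kappa)$ be the smallest constant such that $D(t)\le K(\kappa)R(\kappa t)$ for all $d$, $p$, $\epsilon$, $t$ and all features.

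**Theorem 4.** *We have $K(\kappa)=4$ for every $\kappa\ge7/6$, and $K(1)=\infty$. For $0<\eta\le1/2$,*

$$\frac{\sqrt{\lfloor\log_2(1/\eta)\rfloor}-50}{150}\ \le\ K(1+\eta)\ \le\ 4+2\log_3\frac1\eta .$$

*All of this remains true if $p$ is required to have bounded support and $\epsilon$ to be positive.*

*Proof.* Sums of Hermite polynomials of different degrees lose information at different speeds under the same isotropic noise. We use them to simulate a Gaussian model whose $J$ coordinates are denoised one after another. In that model the flow moves all $J$ coordinates coherently. This has an effect of order $J$, whereas a short chain allows only order $\sqrt J$. See Appendix A.5. ∎

The extremal examples have very high dimension and use specially constructed metrics. A particular metric may admit a smaller constant.

## 6 Applications

### 6.1 Trained Consistency Models

Let $f_\theta$ satisfy the boundary condition $f_\theta(\cdot,\epsilon)=\mathrm{id}$, and fix a grid $\epsilon=t_1<\dots<t_N$. Consider the consistency distillation loss with unit weights, equal online and target networks, and exact trajectories of (1):

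$$\mathcal L_{\rm CD}=\frac1{N-1}\sum_{i=1}^{N-1}\mathbb E\,\rho\Big(\psi\big(f_\theta(x_{t_{i+1}},t_{i+1})\big),\ \psi\big(f_\theta(x_{t_i},t_i)\big)\Big).$$

The triangle inequality along a trajectory, together with Theorem 2, gives for the noisy input (2)

$$\mathbb E\,\rho\Big(\psi(x),\psi\big(f_\theta(x_{t_n},t_n)\big)\Big)\le4R(7t_n/6)+(N-1)\mathcal L_{\rm CD}.$$

A model distilled accurately in a metric is thus a near-optimal denoiser in that metric. It needs no Lipschitz bound, and its loss never compares an output with a clean sample.

### 6.2 Multistep Sampling

The multistep sampler repeats (2) at levels $\tau_1>\tau_2>\cdots$, producing $x^{(1)},x^{(2)},\dots$ from a first sample $x^{(0)}$. Suppose the law of $x^{(0)}$ has density at most $C$ with respect to $p_\epsilon$. Each step preserves $p_\epsilon$, so every iterate has the same property. Theorem 2 then gives

$$\mathbb E\,\rho\big(\psi(x^{(0)}),\psi(x^{(n)})\big)\le4C\sum_{i=1}^nR(7\tau_i/6).$$

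If a feature can be read accurately at these noise levels, the extra steps can neither damage it nor repair it.

### 6.3 Zero-Shot Use of Systems Built for Clean Data

Take $\psi$ to be any system designed for clean inputs, such as a speech recognizer or a segmenter. Theorem 2 compares $\psi\circ f$ with the best system that could be trained to reproduce $\psi$ from noisy inputs. One consistency function meets the bound for all such systems simultaneously.

## 7 Conclusion

A clean sample and its reconstruction by the consistency function are always four Gaussian steps apart. This makes one evaluation near-optimal for every feature and metric, with a constant that cannot be improved. The result concerns the exact flow and averages over the data distribution, and it does not cover masked observations such as inpainting. Two quantitative questions remain open: the smallest $\kappa$ with $K(\kappa)=4$, and the exact growth of $K(1+\eta)$ between $\sqrt{\log(1/\eta)}$ and $\log(1/\eta)$.

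## Appendix A: Proofs

### A.1 Notation and Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\nabla\Phi$ for the Jacobian of a map $\Phi$. Two elementary facts are used repeatedly.

**Compactness.** Consider random sequences of a fixed length whose legs and endpoint pairs converge in law. Their joint laws are tight. Any subsequential limit has the limiting legs and the limiting endpoint pair.

**Descent.** Let $\xi\sim p_\tau$ with $\tau\ge\epsilon$. Draw $w$ from the conditional law of a clean sample given that its $\tau$-observation equals $\xi$, conditionally independently of everything else. Then every $u$-observation $y$ of $\xi$ is a $u$-observation of $w$. Indeed, $y-\xi$ is independent of $(w,\xi)$, and $\xi-w$ is a Gaussian independent of $w$.

**Lemma 2.** *The consistency function is well defined $p_t$-almost everywhere and carries $p_t$ to $p_\epsilon$. Fix $t\le u$ and $\ell$. If a chain with $\ell$ legs at level $u$ joins $x$ and $\hat x$ whenever $p$ has bounded support and $0<\epsilon<t$, then one exists for all $p$ and all $0\le\epsilon<t$.*

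*Proof.* The score at $\xi$ is the posterior mean of $(x_0-\xi)/\tau^2$, where $x_0\sim p$. Jensen's inequality, applied to the posterior mean of $\exp(|x_0-\xi|^2/2\tau^2)$, gives

$$|\nabla\log p_\tau(\xi)|^2\le-\frac2{\tau^2}\log\big((2\pi\tau^2)^{d/2}p_\tau(\xi)\big).$$

If the ball of radius $L$ has $p$-mass $c>0$, the argument of the logarithm is at least $c\exp(-(|\xi|+L)^2/2\tau^2)$. So the score is smooth and has linear growth, uniformly on compact intervals of positive $\tau$. Equation (1) therefore defines diffeomorphisms between positive times. They transport the $p_\tau$ by the continuity equation.

The velocity in (1) is a conditional expectation of a standard Gaussian, so its mean norm is at most $\sqrt d$. Almost every trajectory thus has finite length and a limit at $\tau=0$. This limit has law $p$.

For the second claim, first let $\epsilon>0$ and condition $p$ on growing balls. The laws of $(x,x_t)$ converge in total variation. The scores and their Jacobians converge locally uniformly on $\mathbb R^d\times[\epsilon,t]$, so the consistency functions converge pointwise. Hence $(x,\hat x)$ converges in law, and compactness gives a chain for $p$. Now let $\epsilon\to0$ and use compactness again. ∎

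### A.2 Proof of Lemma 1

(a) By the triangle inequality,

$$\rho(\psi(w_0),\psi(w_m))\le\sum_{i=1}^m\Big[\rho(\psi(w_{i-1}),h(y_i))+\rho(\psi(w_i),h(y_i))\Big].$$

Each of the $\ell=2m$ terms has the law of $e$. Apply Minkowski's inequality or a union bound.

(b) Let $\mu$ be the law of a leg and $\nu$ the law of $(x,\hat x)$. Fix a metric for weak convergence. By compactness, there is $\alpha>0$ with the following property: no random sequence $(w_0,y_1,\dots,w_m)$ has all its leg laws within $\alpha$ of $\mu$ and its endpoint law within $\alpha$ of $\nu$.

Let $E=(\mathbb R^d)^n\times\{0,1\}$. Join $(w,0)$ to $(y,1)$ by an edge if the empirical measure $\frac1n\sum_i\delta_{(w^i,y^i)}$ is at distance less than $\alpha$ from $\mu$. Let $\rho$ be the minimum of the graph distance and $\ell+2$. The pairs joined by a walk of any given positive length form an open set, so $\rho$ is Borel. Set $\psi(w)=(w,0)$ and $h(y)=(y,1)$.

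The consistency function of $p^{\otimes n}$ acts separately on the $n$ blocks, because its score does. By the law of large numbers, two events have probability tending to one:

- $\psi(x)$ and $h(y)$ are adjacent.
- The empirical measure of the blocks of $(x,\hat x)$ is within $\alpha$ of $\nu$.

The first event gives $R(u)\le1+o(1)$.

On both events, suppose $\psi(x)$ and $\psi(\hat x)$ were at distance at most $\ell$. The graph is bipartite and $\psi(x)$ has a neighbor, so a walk of length exactly $\ell$ would join them. Reading one uniformly random block along this walk gives a sequence excluded by the choice of $\alpha$. Their graph distance therefore exceeds $\ell$, and by parity it is at least $\ell+2$. Hence $D(t)\ge\ell+2-o(1)$. ∎

### A.3 Two Forward–Backward Identities

In this subsection $p$ has bounded support, and time is the noise variance $s\in[s_0,s_1]$, with $s_0>0$. Put $g_s=\nabla\log p_{\sqrt s}$. The PF ODE becomes $\mathrm dx/\mathrm ds=-\frac12g_s(x)$. Its flow map $\Phi_s$ from time $s$ to time $s_1$ is smooth and satisfies

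$$\partial_s\Phi_s=\tfrac12\nabla\Phi_s\,g_s,\qquad \Phi_{s_1}=\mathrm{id}.\tag{4}$$

We have $\nabla g_s=C_s/s^2-I/s$, where $C_s\succeq0$ is the posterior covariance of the data. So $g_s$ is Lipschitz uniformly in $s$, and $-\frac12\nabla g_s\preceq I/(2s)$. Grönwall's inequality for the linearized flow, as in Kim and Milman (2012), gives

$$\nabla\Phi_s\,\nabla\Phi_s^{\mathsf T}\preceq\frac{s_1}{s}\,I.\tag{5}$$

Let $\sigma$ be a positive $C^1$ function on $[s_0,s_1]$, and solve

$$\mathrm dX_s=-\tfrac12(1-\sigma^2)\,g_s(X_s)\,\mathrm ds+\sigma\,\mathrm dB_s,\qquad X_{s_0}\sim p_{\sqrt{s_0}}.\tag{6}$$

The densities $p_{\sqrt s}$ solve its Fokker–Planck equation, so $X_s\sim p_{\sqrt s}$.

We use the time-reversal theorem (Anderson, 1982; Haussmann and Pardoux, 1986) in the following form. Suppose $\mathrm dX=\mathbf b\,\mathrm ds+\sigma(s)\,\mathrm dB$, where $\mathbf b$ is uniformly Lipschitz with linear growth, $\sigma$ is continuous and positive, and $X_s$ has a smooth positive density with score $g_s$. Then $\bar X_r=X_{s_1-r}$ solves $\mathrm d\bar X=(-\mathbf b+\sigma^2g)\,\mathrm dr+\sigma\,\mathrm d\bar B$, where $\bar B$ is a Brownian motion in the filtration of $\bar X$. In particular, $\bar B$ is independent of $X_{s_1}$. For (6) this reads

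$$\mathrm d\bar X_r=\tfrac12(1+\sigma^2)\,g(\bar X_r)\,\mathrm dr+\sigma\,\mathrm d\bar B_r.\tag{7}$$

In reversed equations and integrals, all coefficients are evaluated at $s=s_1-r$.

**Lemma 3.** *Define*

$$a=\int_{s_0}^{s_1}\frac{(1-\sigma^2)^2}{4\sigma^2}\,\mathrm ds,\qquad b=\int_{s_0}^{s_1}\frac{\sigma^2s_1}{4s}\,\mathrm ds.$$

*(a) If $u^2\ge s_1+a$, then $X_{s_0}$ and $X_{s_1}$ have a common $u$-observation.*

*(b) If $u^2\ge s_1+b$, then $\Phi_{s_0}(X_{s_0})$ and $X_{s_1}$ have a common $u$-observation.*

*Proof.* We may add independent noise afterwards, so it suffices to treat equality in each case.

(a) For a deterministic $C^1$ function $\alpha$, the integral $\int\alpha\,\mathrm dX$ is defined pathwise by integration by parts. Reversing time only changes its sign. Take $\alpha=(1+\sigma^2)/(2\sigma^2)$. Equations (6) and (7) give, respectively,

$$\int\alpha\,\mathrm dX=-\int\frac{1-\sigma^4}{4\sigma^2}\,g_s(X_s)\,\mathrm ds+\int\frac{1+\sigma^2}{2\sigma}\,\mathrm dB,$$

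$$\int(\alpha-1)\,\mathrm dX=-\int\frac{1-\sigma^4}{4\sigma^2}\,g_s(X_s)\,\mathrm ds-\int\frac{1-\sigma^2}{2\sigma}\,\mathrm d\bar B.$$

Subtracting cancels the score:

$$X_{s_0}+\int\frac{1+\sigma^2}{2\sigma}\,\mathrm dB=X_{s_1}-\int\frac{1-\sigma^2}{2\sigma}\,\mathrm d\bar B.\tag{8}$$

The left integral is independent of $X_{s_0}$ and has law $\mathcal N(0,(s_1-s_0+a)I)$. The right integral is independent of $X_{s_1}$ and has law $\mathcal N(0,aI)$. The common value in (8) is the required observation.

(b) Apply Itô's formula to $\Phi_s(X_s)$ using (6), and to $\Phi_{s_1-r}(\bar X_r)$ using (7). By (4), the drift in both cases is $\frac12\sigma^2(\Delta\Phi+\nabla\Phi\,g)$. Let $\mathcal D$ be its integral along the path, and put

$$M=\int\sigma\,\nabla\Phi(X)\,\mathrm dB,\qquad \bar M=\int\sigma\,\nabla\Phi(\bar X)\,\mathrm d\bar B.$$

Then

$$X_{s_1}-\Phi_{s_0}(X_{s_0})=\mathcal D+M,\qquad \Phi_{s_0}(X_{s_0})-X_{s_1}=\mathcal D+\bar M.\tag{9}$$

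Let $B'$ be a Brownian motion independent of $(X,B)$. By (5), we may define

$$M'=\int_{s_0}^{s_1}\sigma\Big(\frac{s_1}sI-\nabla\Phi_s\nabla\Phi_s^{\mathsf T}(X_s)\Big)^{1/2}\mathrm dB'_s.$$

Subtracting the two equations in (9), and adding $M'/2$ to both sides, gives

$$\Phi_{s_0}(X_{s_0})+\tfrac12(M+M')=X_{s_1}+\tfrac12(\bar M+M').\tag{10}$$

In the forward filtration, $\frac12(M+M')$ is the terminal value of a continuous martingale with deterministic covariation rate $\frac{\sigma^2s_1}{4s}I$. By Lévy's characterization, it has law $\mathcal N(0,bI)$ and is independent of $X_{s_0}$.

Conditionally on $X$, the variable $M'$ is a Wiener integral. It therefore equals the integral of the reversed integrand against $\bar B'_r=B'_{s_1}-B'_{s_1-r}$. In the filtration of $(\bar X,\bar B')$, the processes $\bar B$ and $\bar B'$ are independent Brownian motions. The same argument shows that $\frac12(\bar M+M')$ has law $\mathcal N(0,bI)$ and is independent of $X_{s_1}$. The common value in (10) is the required observation. ∎

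### A.4 Proofs of Theorems 1 and 3

**Proof of Theorem 1.** By Lemma 2, we may assume that $p$ has bounded support and $\epsilon>0$.

*One segment.* Suppose $\epsilon^2\le s_0<s_1$, and choose $\sigma$ with $\max(a,b)\le u^2-s_1$. Put $\xi^-=X_{s_0}$ and $\xi^+=\Phi_{s_0}(X_{s_0})$. These two points lie on one PF trajectory. Let $y^+$ and $y^-$ be the observations from parts (b) and (a) of Lemma 3, and obtain $w$ by descent from $X_{s_1}$. We get a sequence

$$\xi^+,\ y^+,\ w,\ y^-,\ \xi^-\tag{11}$$

in which $w\sim p_\epsilon$ and each $y^\pm$ is a $u$-observation of both its neighbors.

*Four legs.* Take $s_0=\epsilon^2$, $s_1=t^2$, and

$$\sigma^2(s)=\tfrac23\sqrt{s/s_1}.\tag{12}$$

The integrands defining $a$ and $b$ are nonnegative. Extending the integrals down to zero gives

$$a\le\tfrac14\big(3-2+\tfrac49\big)s_1=\tfrac{13}{36}s_1,\qquad b\le\tfrac13s_1.$$

So (11) exists with $u^2=\frac{49}{36}t^2$. Obtain $w_0$ by descent from $\xi^+$. Then $(w_0,\xi^+)$ has the law of $(x,x_t)$, and $\xi^-=f(\xi^+,t)$. The sequence $w_0,y^+,w,y^-,\xi^-$ is the required chain.

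*Levels $t<u<7t/6$.* Let $s^*=\max\{(6u/7)^2,\epsilon^2\}$. Starting from $s=t^2$, repeatedly replace $s$ by $\max\{u^2-3(u^2-s),\,s^*\}$, and stop on reaching $s^*$. The gap $u^2-s$ triples at every step except possibly the last. The number of resulting segments is at most

$$\Big\lceil\log_3\frac{13u^2}{49(u^2-t^2)}\Big\rceil\le\log_3\frac{u^2}{u^2-t^2}.$$

On each such segment $[s_0,s_1]$, take $\sigma=1$. Then $a=0$ and

$$b=\frac{s_1}4\log\frac{s_1}{s_0}\le\frac{s_1}{4s_0}(s_1-s_0)\le\frac{49}{144}\cdot2(u^2-s_1)\le u^2-s_1.$$

If $s^*>\epsilon^2$, add the segment $[\epsilon^2,s^*]$ with the choice (12). This is allowed because then $u^2=\frac{49}{36}s^*$.

Every segment now has a sequence (11). The pair $(\xi^-,y^-)$ of one segment has the same law as the pair $(\xi^+,y^+)$ of the next, so we can glue the sequences along these pairs. All the points $\xi^\pm$ then lie on one PF trajectory. Apply descent to the first of them, as before. With $m$ segments, this gives a chain with $2m+2$ legs. ∎

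**Proof of Theorem 3.** Take $s_0=\epsilon^2$, $s_1=t^2$ and constant $\sigma$. Equation (3) is then (7), which has a unique strong solution. By (8),

$$y=x_t-\frac{1-\sigma^2}{2\sigma}\,\bar B_{t^2-\epsilon^2}$$

is an observation of the output at level $\sqrt{t^2+a}\le\frac12(\sigma+\sigma^{-1})t$. It is also an observation of $x$ at that level, because $\bar B$ is independent of $(x,x_t)$. The risk bound follows as in Lemma 1(a). ∎

### A.5 Proof of Theorem 4

**A Gaussian model.** Fix $J\ge1$. For $1\le j\le J$ and $r\ge0$, put

$$k_j=2^j,\qquad \beta_j(r)=\frac{e^{2k_jr}-1}{e^{2k_j}-1},\qquad \Lambda_r=\operatorname{diag}(\beta_j(r)).$$

Thus $\Lambda_0=0$ and $\Lambda_1=I$. For a positive definite matrix $\Sigma$, consider the linear equation

$$\dot Y(r)=A_rY(r),\qquad A_r=\tfrac12\dot\Lambda_r(\Sigma+\Lambda_r)^{-1}.\tag{13}$$

It transports the laws $\mathcal N(0,\Sigma+\Lambda_r)$. Let $P_r$ be its solution matrix from time $r$ to time $1$. For independent $W\sim\mathcal N(0,\Sigma)$ and $Z\sim\mathcal N(0,I)$, define

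$$Y=W+Z,\qquad \hat W=P_0^{-1}Y.$$

In this model each coordinate has its own noise schedule. The next lemma shows that ordinary isotropic noise can simulate it. Write $t(r)=\sqrt{e^{2r}-1}$.

**Lemma 4.** *Let $\epsilon=0$, $t=t(1)$ and $r'\ge1$. Suppose that for every data distribution, a chain with $\ell$ legs at level $t(r')$ joins $x$ and $\hat x$. Then, for every $J$ and $\Sigma$, there is a sequence with $\ell$ legs, each distributed as $(W,W+\Lambda_{r'}^{1/2}Z)$, whose endpoints are distributed as $(W,\hat W)$.*

*Proof.* Let $\gamma$ denote the standard Gaussian measure or density, in any dimension.

*Step 1: the data.* Let $H_k$ be the Hermite polynomial of degree $k$ with unit norm in $L^2(\gamma)$. On $\mathbb R^{Jn}$, define

$$S_j(\zeta)=\frac1{\sqrt n}\sum_{i=1}^nH_{k_j}(\zeta_{j,i}),\qquad c_j(r)=\frac{e^{k_jr}}{\sqrt{e^{2k_j}-1}},\qquad U_r=(c_j(r)S_j)_{j\le J}.$$

With $\mathcal L=\Delta-\zeta\cdot\nabla$, we have $\mathcal LS_j=-k_jS_j$. The gradients of different $S_j$ are orthogonal. By the law of large numbers, $|\nabla S_j|^2\to k_j$ in $L^2(\gamma)$ as $n\to\infty$.

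Let $q$ be a smooth, compactly supported probability density on $\mathbb R^J$, and put $q_r=q*\mathcal N(0,\Lambda_r)$. Define $F_r$ by requiring that the scaling $s\mapsto(c_j(r)s_j)_j$ carry $F_r\gamma$ to $q_r$. Then $F_r$ is an Ornstein–Uhlenbeck evolution:

$$\partial_rF_r=\sum_jk_j\big(\partial_{jj}F_r-s_j\partial_jF_r\big).$$

By Mehler's formula, $F_r$ and each of its spatial derivatives are bounded uniformly in $r$.

Take the data distribution $p=(F_0\circ S)\gamma/m_n$. Its normalizing constant $m_n$ tends to one by the central limit theorem. For a PF trajectory, put $\zeta_r=e^{-r}x_{t(r)}$. A change of variables in (1) gives

$$\dot\zeta_r=-\nabla\log\pi_r(\zeta_r),\qquad \zeta_r\sim\pi_r\gamma/m_n,\qquad \pi_r=e^{r\mathcal L}(F_0\circ S).$$

*Step 2: the densities.* The difference $e_r=\pi_r-F_r\circ S$ vanishes at $r=0$ and satisfies

$$\partial_re_r=\mathcal Le_r+\sum_j\big(|\nabla S_j|^2-k_j\big)(\partial_{jj}F_r)\circ S.$$

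The last term has $L^2(\gamma)$ norm at most some $\delta_n\to0$, uniformly in $r$. All these functions are smooth with derivatives of polynomial growth. Multiplying by $e_r$ and integrating by parts gives

$$\tfrac12\partial_r\|e_r\|_2^2+\|\nabla e_r\|_2^2\le\delta_n\|e_r\|_2.$$

Consequently,

$$\sup_{r\le1}\|e_r\|_2\le\delta_n,\qquad \int_0^1\|\nabla e_r\|_2^2\,\mathrm dr\le\delta_n^2.\tag{14}$$

*Step 3: the trajectories.* Let $\mathcal E_j$ be the expected integral over $(0,1]$ of the absolute value of the $j$th coordinate of $\frac{\mathrm d}{\mathrm dr}U_r(\zeta_r)-A_rU_r(\zeta_r)$. Then

$$\mathcal E_j=\frac1{m_n}\int_0^1\mathbb E_\gamma\Big|c_j\big(k_jS_j\pi_r-\nabla S_j\cdot\nabla\pi_r\big)-(A_rU_r)_j\,\pi_r\Big|\,\mathrm dr.$$

By (14) and Cauchy–Schwarz, replacing $\pi_r$ by $F_r\circ S$ changes this by $o(1)$. We may then replace $|\nabla S_j|^2$ by $k_j$. The remaining integrand is a continuous function of $S$ with linear growth, uniformly in $r\le1$. Since $\mathbb E_\gamma|S|^2=J$, the central limit theorem and dominated convergence apply. Using $(s_jF-\partial_jF)\gamma=-\partial_j(F\gamma)$ and $k_jc_j^2=\dot\beta_j/2$, we obtain

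$$\lim_{n\to\infty}\mathcal E_j=\int_0^1\frac{\dot\beta_j}2\int\Big|\partial_jq_r(y)+\big((\Sigma+\Lambda_r)^{-1}y\big)_j\,q_r(y)\Big|\,\mathrm dy\,\mathrm dr.\tag{15}$$

Differentiating the Gaussian kernel shows that

$$(\Sigma\nabla q+yq)*\mathcal N(0,\Lambda_r)=(\Sigma+\Lambda_r)\nabla q_r+yq_r.$$

So (15) is at most $\frac12\|\Sigma^{-1}\|\,\|\Sigma\nabla q+yq\|_{L^1}$.

Now let $q$ be the density of $\mathcal N(0,\Sigma)$ multiplied by a smooth cutoff $\chi(y/L)$ and renormalized. Then $\|\Sigma\nabla q+yq\|_{L^1}=O(1/L)$. Let $n\to\infty$ and then $L\to\infty$. By variation of constants in (13),

$$U_0(\hat x)-P_0^{-1}U_1(e^{-1}x_t)\longrightarrow0\quad\text{in }L^1.\tag{16}$$

*Step 4: the legs.* Let $y$ be a $t(r)$-observation of $x$, for a fixed $r$. If $x$ had law $\gamma$, then $(S(x),S(e^{-r}y))$ would converge to a Gaussian pair with coordinatewise correlations $e^{-k_jr}$. Our data law reweights this pair by the bounded continuous function $F_0$ of its first component. In the same double limit, therefore,

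$$\big(U_0(x),U_r(e^{-r}y)\big)\ \Longrightarrow\ \big(W,\ W+\Lambda_r^{1/2}Z\big).\tag{17}$$

Take the assumed chains along a diagonal sequence of $(n,L)$. Apply $U_0$ to their clean entries and $U_{r'}(e^{-r'}\,\cdot)$ to their observations. The legs converge by (17) with $r=r'$. The endpoints converge to $(W,\hat W)$ by (16) and by (17) with $r=1$. Compactness finishes the proof. ∎

**Solving the model.** Let $v_j=\sqrt{k_j}$ and $\Sigma^{-1}=vv^{\mathsf T}+\delta I$. Put

$$\theta_r=\sqrt{1+v^{\mathsf T}\Lambda_rv},\qquad \omega_j(r)=\frac{v_j\dot\beta_j(r)}{2\theta_r}\ge0,\qquad G_j(r)=\int_r^1\omega_j.$$

As $\delta\to0$, the matrix $(\Sigma+\Lambda_r)^{-1}=(I+\Sigma^{-1}\Lambda_r)^{-1}\Sigma^{-1}$ tends to $vv^{\mathsf T}/\theta_r^2$, uniformly on $[0,1]$. The limiting form of (13) conserves $v^{\mathsf T}Y(r)/\theta_r$. Hence, uniformly in $r$,

$$P_r\to I+\frac{G(r)v^{\mathsf T}}{\theta_r},\qquad P_0^{-1}\to I-\frac{G(0)v^{\mathsf T}}{\theta_1}.\tag{18}$$

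Since $\theta_r\ge v_j\sqrt{\beta_j}$, we have $G_j(0)\le1$. For a lower bound, note that $\beta_i(r)\le e^{-2k_i(1-r)}$ for $r<1$. Comparing each term with the integral over $[k_i/2,k_i]$ gives

$$\theta_r^2\le1+\sum_ik_ie^{-2k_i(1-r)}\le1+2\int_0^\infty e^{-2k(1-r)}\,\mathrm dk=1+\frac1{1-r}.$$

On the interval $I_j=[1-2/k_j,\ 1-1/k_j]$, this is at most $2k_j$. Therefore

$$\int_{I_j}\omega_j\ge\frac{e^{-2}-e^{-4}}{2\sqrt2}\ge\frac1{25}.\tag{19}$$

**Two legs never suffice.** Fix $\kappa\ge1$, and define $r'$ by $t(r')=\kappa\,t(1)$. Suppose two legs always suffice at this level. Lemma 4 gives a coupling with

$$W+N=\hat W+\hat N,$$

where $N$ is independent of $W$, $\hat N$ is independent of $\hat W$, and both have law $\mathcal N(0,\Lambda_{r'})$. On this space, recover $Y=P_0\hat W$ and $Z=Y-W$, and put $V=Y-\hat W$.

Let $\mathbf 1$ be the all-ones vector, and set $Q=\mathbb E[\langle\mathbf 1,W\rangle V_1]$. We bound $Q$ in two ways. First, $V=Z+\hat N-N$. The vectors $Z$ and $N$ are each independent of $W$, and $\hat N$ is independent of $Y$. Hence

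$$Q=\mathbb E\big[\langle\mathbf 1,W\rangle\hat N_1\big]=-\mathbb E\big[\langle\mathbf 1,Z\rangle\hat N_1\big]\le\sqrt{J\,\beta_1(r')}.\tag{20}$$

Second, $V=\int_0^1A_rY(r)\,\mathrm dr$, where $Y(r)=P_r^{-1}Y$ has covariance $\Sigma+\Lambda_r$. It follows that

$$\mathbb E[YV^{\mathsf T}]=\tfrac12\int_0^1P_r\dot\Lambda_r\,\mathrm dr,\qquad \mathbb E[ZV^{\mathsf T}]=(I-P_0^{-1})^{\mathsf T}.$$

Subtracting and using (18), we find

$$\lim_{\delta\to0}Q=\frac12+\int_0^1\omega_1(r)\sum_jG_j(r)\,\mathrm dr-G_1(0)\frac{\langle v,\mathbf 1\rangle}{\theta_1}.$$

For $r\in I_1=[0,\frac12]$ and $j\ge2$, we have $I_j\subset[r,1]$, so $G_j(r)\ge1/25$ by (19). Also $\langle v,\mathbf 1\rangle\le4\sqrt{k_J}\le4\theta_1$. Thus

$$\lim_{\delta\to0}Q\ge\frac{J-1}{625}-4.$$

Since $\beta_1(r')$ does not depend on $J$, this contradicts (20) for large $J$.

**Small margins need many legs.** Let $\kappa=1+\eta$ with $0\le\eta\le2^{-J}$. Since $e^{r'-1}\le\kappa$, we have $r'-1\le2^{-J}$. Hence $\beta_j(r')\le e^2/(1-e^{-4})<9$ for every $j$.

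Suppose $\ell$ legs always suffice. Lemma 4 and Minkowski's inequality give

$$\|\langle\mathbf 1,W-\hat W\rangle\|_{L^2}\le3\ell\sqrt J.$$

The left side is at least $|(P_0^{-1})^{\mathsf T}\mathbf 1|$, because $Z$ is independent of $W$. By (18), (19) and $|v|/\theta_1\ge1/2$, the limit of this quantity as $\delta\to0$ is at least $J/50-\sqrt J$. Therefore

$$\ell\ge\frac{\sqrt J-50}{150}.\tag{21}$$

**Conclusion.** Let $\ell(\kappa)$ be the least even number of legs that suffices at level $\kappa t$ for all $p$, $\epsilon$ and $t$, or infinity if there is none. We have shown that $\ell(\kappa)\ge4$ for every $\kappa\ge1$. The two parts of Lemma 1 then give $K(\kappa)=\ell(\kappa)$. By Lemma 2, and because products of boundedly supported measures have bounded support, neither quantity changes if we require bounded support and $\epsilon>0$.

Theorem 1 gives $\ell(\kappa)\le4$ for $\kappa\ge7/6$. It also gives the upper bound on $K(1+\eta)$, since $(1+\eta)^2/(2\eta+\eta^2)\le1/\eta$ for $\eta\le1/2$. The lower bound is (21) with $J=\lfloor\log_2(1/\eta)\rfloor$. When $\eta=0$, (21) holds for every $J$, so $K(1)=\infty$. ∎
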